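# A Short Proof of the Subexponential Bound for Recursively Local-Global Functions and Infinite Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Björklund, Sandberg, and Vorobyov showed that a recursively local-global (RLG) function on a product of $d$ sets of total size $m$ can be maximized with an expected $2^{O(\sqrt{d\log(m/\sqrt d)}+\log m)}$ evaluations. They deduced subexponential algorithms for parity, mean payoff, and stopping simple stochastic games. We give a short proof of this bound for the same optimization algorithm.

We label each leaf of the recursion tree with a set of coordinates, and show that in any call at most one random choice can add to the count of a given label through its second branch. This replaces the hidden dimension, the sorting of facets, and the two-parameter recurrence of earlier proofs. A single fixed-point argument supplies RLG functions for all three games. With a non-uniform random choice, the same count bounds the expected number of improvement steps by $\exp(2\sqrt{\log_2 N})$, where $N$ is the size of the product.

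**Contents.** 1 Introduction. 2 Preliminaries. 3 The Subexponential Recursive Algorithm. 4 A Strategy Evaluation Function for All Three Games. 5 Two Refinements. 6 Conclusions.

## 1 Introduction

A positional strategy in a game on a graph chooses one edge at each vertex of its owner. The strategies of one player therefore form a product of finite sets. Strategy improvement assigns values to the points of this product and climbs to a maximum, changing one coordinate at a time.

Björklund, Sandberg, and Vorobyov [1] identified a property of the values that makes a randomized climb fast: in every subproduct, local maxima are global. Such functions are called *recursively local-global* (RLG). The main result of [1] has two parts, and we prove both.

1. **Optimization.** On an RLG function with $d$ coordinates and $m$ choices in total, the algorithm of Matoušek, Sharir, and Welzl needs an expected $2^{O(\sqrt{d\log(m/\sqrt d)}+\log m)}$ evaluations (Theorem 3.5). The values may be partially ordered, and ties are allowed.

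2. **Games.** Parity games, the threshold problem for mean payoff games, and stopping simple stochastic games can be solved with an expected $\mathrm{poly}(n)\,2^{O(\sqrt{n_0\log n_0})}$ strategy evaluations, each in polynomial time (Theorem 4.6). Here $n$ is the number of vertices, $n_0$ of them belong to the maximizer, and outdegrees are arbitrary. For the first two games, the number of arithmetic operations obeys the same bound, whatever the weights.

The subexponential method is due to Kalai [15] and to Matoušek, Sharir, and Welzl [18]. Ludwig [17] brought it to binary games, and Halman [10] showed that games of arbitrary outdegree are LP-type problems. The analysis in [1] defines a hidden dimension, sorts facets to see how that dimension drops, derives a two-parameter recurrence, and quotes its solution from [18]. The closest recent treatment is Zwick's [22]. It follows the same plan with "frozen states" and solves a sharper recurrence by way of a differential equation. For hypercubes the recurrence has one parameter and a short solution [9, 12].

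Our proof tracks no measure of progress. We fix a set $J$ of coordinates and count the paths in the recursion tree that switch exactly those coordinates. At any call, only one random choice can begin such a path with a switch, because two choices would each have to be strictly worse than the other. The count then follows from the inequality $(a+b)^q\ge a^q+qa^{q-1}b$.

Two ingredients are inherited. The first is that a point better than everything avoiding a facet must use that facet, which underlies all the analyses above (see [22, Lemma 5.3]). The second is the estimate of the final sum, which is the one used for hypercubes [9]. Paths in the recursion tree have also been counted in lower-bound proofs [8]. We have not seen the count by sets of coordinates before.

For the games, [1] develops separate measures for parity and mean payoff games, with long correctness proofs, and quotes the stochastic case. We use one function, the fixed point of a truncated one-step operator, and claim no novelty for its ingredients. Monotone operators are the classical basis of strategy improvement [13, 5]. Truncation is familiar from energy games [2], and clipped fixed points occur in [16] and, as we recall, in [19]. Our evaluation procedure is close to the shortest-path computation with retreats in [1].

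Asymptotically faster algorithms for the games themselves have since been given in [19, 20, 4]. They use the numerical structure of the games and do not address general RLG functions.

**Outline.** Section 2 gives the definitions. Section 3 contains the whole proof of the optimization bound, and Section 4 applies it to games. Section 5 handles the case where $m$ is superpolynomial in $d$, and proves a stronger bound for a non-uniform random choice.

## 2 Preliminaries

We write $H_r=\sum_{i=1}^r 1/i$, so that $H_0=0$, and we set $0^0=1$. Logarithms inside $O(\cdot)$ are taken to be at least 1.

### 2.1 Hyperstructures and RLG Functions

**Definition 2.1 (Hyperstructure).** A *hyperstructure* is a product $P=P_1\times\dots\times P_d$ of disjoint nonempty finite sets. Its elements are *corners*. The elements of $P_j$ are the *facets in coordinate $j$*, and $m=\sum_j|P_j|$. A *substructure* is a product $Q$ of nonempty subsets $Q_j\subseteq P_j$. □

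For a corner $x$ and a facet $e\in P_j$, let $x[e]$ be $x$ with its $j$-th entry replaced by $e$. Corners that differ in exactly one coordinate are *neighbors*.

A facet of $Q$ is *spare* at $x\in Q$ if $x$ does not use it. Every corner of $Q$ has $r(Q)=\sum_j(|Q_j|-1)$ spare facets. A spare facet $e$ splits $Q$ into two substructures: $Q-e$ consists of the corners that avoid $e$, and $Q|e$ of those that use it. Both have at most $r(Q)-1$ spare facets.

**Definition 2.2 (Recursively Local-Global).** A function $f$ from $P$ to a partially ordered set is *RLG* if neighbors have comparable values and the following holds in every substructure $Q$: if $x\in Q$ has no strictly better neighbor in $Q$, then $f(x)\ge f(y)$ for all $y\in Q$. □

In particular, $f$ has a greatest value on each $Q$. We denote it by $f^*(Q)$.

### 2.2 Games

Players Max and Min move a token along the edges of a directed graph $G=(V,E)$ with $n$ vertices, of which Max owns $n_0$. The owner of the current vertex chooses the next edge. Every vertex has a successor, except for the two sinks in the third game below.

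- In a *parity game*, vertices have colors in $\{1,\dots,k\}$. Max wins if the largest color seen infinitely often is even.
- In a *mean payoff game*, edges have integer weights. Min pays Max the limit inferior of the average weight.
- A *simple stochastic game* also has a 0-sink, a 1-sink, and random vertices, whose outgoing edges have positive rational probabilities $p(v,u)$. The payoff is the probability of reaching the 1-sink. As in [1], we assume that the game is *stopping*: under any two positional strategies, play from any vertex reaches a sink with probability 1.

A *positional strategy* $\sigma$ chooses one outgoing edge at each vertex of its owner. The graph $G_\sigma$ is obtained by deleting the owner's other edges. The positional strategies of Max form a hyperstructure with $d=n_0$ and $m\le n^2$.

Besides polynomial-time linear programming, we use two classical results.

**Theorem 2.3 (Positional Determinacy [7, 6, 5]).** *Each of the three games is determined, and each player has a positional strategy that is optimal from every vertex.* □

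Applied to $G_\sigma$, this shows that a positional strategy need only be tested against positional replies.

**Theorem 2.4 (Knaster–Tarski [21]).** *A monotone map $T$ from a box $[-M,M]^V$ to itself has a least and a greatest fixed point. The least lies below every $z$ with $Tz\le z$. The greatest lies above every $z$ with $Tz\ge z$.* □

Vectors are always compared coordinatewise.

## 3 The Subexponential Recursive Algorithm

Throughout this section $f$ is RLG.

### 3.1 The Algorithm

The following is Algorithm 2 of [1].

```
Algorithm 1
MSW(substructure Q, corner x of Q)
(1)  if Q = {x} return x
(2)  choose uniformly at random a facet e of Q that is spare at x
(3)  y ← MSW(Q − e, x)              first call
(4)  if f(y[e]) > f(y)
(5)      return MSW(Q|e, y[e])      second call
(6)  return y
```

The move from $y$ to $y[e]$ in line (5) is a *switch*. The current corner changes only by switches, so the values of the visited corners increase strictly.

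**Lemma 3.1 (Correctness).** *$\mathrm{MSW}(Q,x)$ returns a corner of value $f^*(Q)$.*

**Proof.** We use induction on $r(Q)$, the case $r(Q)=0$ being trivial. By induction, $f(y)=f^*(Q-e)$. The only neighbor of $y$ in $Q|e$ is $y[e]$. If it is not better than $y$, then $y$ is a maximum of $Q$ by Definition 2.2. Otherwise the returned corner has value $f^*(Q|e)\ge f(y[e])>f^*(Q-e)$. □

### 3.2 Analysis

The calls made during a run form a tree, in which the switches correspond to the nodes with two children. So there is one more leaf than there are switches, and it suffices to count leaves.

**Definition 3.2 (Label).** The *label* of a leaf is the set of coordinates in which the path from the root to that leaf makes a switch, that is, enters a second call. □

After a switch, the second call has only one facet left in that coordinate. Hence no path switches a coordinate twice.

**Lemma 3.3 (One Facet per Label).** *Fix $Q$, $x$, and a set $J$ of coordinates. There is at most one choice of $e$ in $\mathrm{MSW}(Q,x)$ for which a leaf with label $J$ can occur below the second call.*

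**Proof.** Suppose that $e$ is such a choice, and take a run in which the leaf occurs. The coordinate of $e$ is in $J$. Every corner visited in the second call lies in $Q$ and is strictly better than $y$, whose value is $f^*(Q-e)$.

Let $e'\ne e$ be a facet that is spare at $x$ and whose coordinate is in $J$. The second call visits a corner that avoids $e'$. Indeed, if $e'$ is in the coordinate of $e$, then $y[e]$ is such a corner. If not, the second call makes a switch in the coordinate of $e'$, and the two ends of that switch cannot both use $e'$. Therefore
$$f^*(Q-e)<f^*(Q-e').$$
If $e'$ were also such a choice, the opposite strict inequality would hold as well. □

**Lemma 3.4 (Leaves with a Given Label).** *Let $r=r(Q)$ and $q=|J|$. The expected number of leaves with label $J$ in $\mathrm{MSW}(Q,x)$ is at most $H_r^{\,q}/q!$.*

**Proof.** Exactly one leaf has the empty label, so let $q\ge1$. We use induction on $r$. If $r=0$, no leaf has label $J$.

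Let $r\ge1$. The first call contributes at most $H_{r-1}^{\,q}/q!$ in expectation. By Lemma 3.3, the second call can contribute for only one of the $r$ choices of $e$. Its contribution is then the number of its own leaves with label $J\setminus\{j\}$, where $j\in J$ is the coordinate of $e$. Whatever $y$ is, this has expectation at most $H_{r-1}^{\,q-1}/(q-1)!$. The total is at most
$$\frac{H_{r-1}^{\,q}+\frac qr\,H_{r-1}^{\,q-1}}{q!}\;\le\;\frac{(H_{r-1}+1/r)^q}{q!}\;=\;\frac{H_r^{\,q}}{q!}.\qquad\square$$

**Theorem 3.5 (RLG Optimization).** *Let $f$ be an RLG function on a hyperstructure with $d$ coordinates and $m$ facets. From any initial corner, Algorithm 1 finds a global maximum with an expected number of switches below $\exp(2\sqrt{dH_m})$. The expected number of calls, evaluations, and comparisons is*
$$O(m)\exp\big(2\sqrt{dH_m}\big)\;=\;2^{O(\sqrt{d\log(m/\sqrt d)}+\log m)}.$$

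**Proof.** There are at most $d^q/q!$ labels of size $q$. With $S=dH_m$, Lemma 3.4 bounds the expected number of leaves by
$$\sum_{q\ge0}\frac{S^q}{(q!)^2}\;\le\;\Big(\sum_{q\ge0}\frac{S^{q/2}}{q!}\Big)^2=\exp(2\sqrt S).\tag{1}$$
Each path from the root to a leaf contains at most $m+1$ calls, and each call needs at most two evaluations and one comparison. Finally, $H_m\le1+\ln m\le 1+2\ln(m/\sqrt d)$, because $d\le m$. □

## 4 A Strategy Evaluation Function for All Three Games

### 4.1 Definition of the Function

We first put the two deterministic games in a common form. A *cycle game* has integer edge weights $w$ such that no simple cycle has weight zero. To *solve* it is to find positional strategies $\sigma$ for Max and $\tau$ for Min such that every vertex $v$ is of one of two kinds:

- *positive*: all simple cycles reachable from $v$ in $G_\sigma$ have positive weight;
- *negative*: all simple cycles reachable from $v$ in $G_\tau$ have negative weight.

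For a mean payoff game and a threshold $a/b$, with integers $a$ and $b\ge1$, replace each weight $w$ by $(n+1)(bw-a)-1$. A simple cycle becomes positive if its old mean exceeds $a/b$, and negative otherwise.

For a parity game, we use a version of the standard reduction [14]. Let $c_l$ be the number of vertices of color $l$. Give each edge leaving a vertex of color $i$ the weight $(-1)^i\prod_{l<i}(c_l+1)$. On a simple cycle, the colors below $i$ contribute at most $\prod_{l<i}(c_l+1)-1$ in absolute value. So the cycle is positive if its largest color is even, and negative otherwise.

Under two positional strategies, a play ends by repeating a simple cycle. Hence, by Theorem 2.3, solving the cycle game gives the vertices of value above $a/b$ in the first case, and the winning sets and strategies in the second.

In a cycle game, let $W=\max|w|$ and $M=nW$. In a stochastic game, let $w=0$ and $M=1$. Put
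$$B=[-M,M]^V,\qquad \operatorname{clip}(t)=\max(-M,\min(M,t)).$$
For a positional strategy $\sigma$ of Max, define a monotone map $T_\sigma:B\to B$ by
$$(T_\sigma z)(v)=\begin{cases}\displaystyle\min_{(v,u)\in G_\sigma}\operatorname{clip}\big(w(v,u)+z(u)\big)&\text{if a player owns }v,\\[2mm] \sum_u p(v,u)\,z(u)&\text{if }v\text{ is random},\\[1mm] i&\text{if }v\text{ is the }i\text{-sink}.\end{cases}$$
The entry $(T_\sigma z)(v)$ depends on $\sigma$ only through its choice at $v$, if there is one.

**Lemma 4.1 (Uniqueness).** *In a cycle game or a stopping simple stochastic game, $T_\sigma$ has exactly one fixed point.*

**Proof.** Let $z\le z'$ be the least and greatest fixed points. Suppose that $\Delta=\max_v(z'(v)-z(v))$ is positive, and let $D$ be the set of vertices where it is attained. No sink is in $D$, and a random vertex in $D$ has all its successors in $D$.

At each player's vertex $v\in D$, choose an edge $(v,u)$ attaining the minimum in $(T_\sigma z)(v)$. Then
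$$\Delta\le\operatorname{clip}(w(v,u)+z'(u))-\operatorname{clip}(w(v,u)+z(u))\le z'(u)-z(u)\le\Delta .$$
Thus $u\in D$. Moreover, clipping has preserved the distance between two distinct numbers, so it changed neither, and $z(v)=w(v,u)+z(u)$.

Play along the chosen edges never leaves $D$. In a stochastic game this contradicts stopping. In a cycle game it closes a simple cycle of weight zero. □

**Definition 4.2 (Strategy Value).** The value $f(\sigma)$ is the fixed point of $T_\sigma$. □

### 4.2 Correctness of the Function

**Lemma 4.3.** *The function $f$ is RLG. If $\sigma$ is a global maximum, then $T_\rho f(\sigma)\le f(\sigma)$ for every positional strategy $\rho$ of Max.*

**Proof.** Let $z=f(\sigma)$, and let $e$ be an edge leaving a vertex of Max. The vector $T_{\sigma[e]}z$ differs from $z$ in at most one entry, so it is below, equal to, or above $z$. By Theorem 2.4 and uniqueness, $f(\sigma[e])$ stands in the same relation to $z$. In particular, neighbors have comparable values.

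If $\sigma$ has no better neighbor in $Q$, then $T_{\sigma[e]}z\le z$ for all facets $e$ of $Q$. Reading this one vertex at a time gives $T_\rho z\le z$ for all $\rho\in Q$. Hence $f(\rho)\le z$. □

**Remark.** The function is also *completely local-global* in the sense of [1]: in each substructure, local maxima and local minima are global, and the optima of either kind are connected through optima. For minima, reverse the inequalities above. For connectivity, if $f(\sigma)=f(\sigma')=z$, then every strategy $\rho$ mixing $\sigma$ and $\sigma'$ satisfies $T_\rho z=z$, so $f(\rho)=z$. □

**Lemma 4.4 (A Maximum Solves the Game).** *Let $\sigma$ maximize $f$, and let $z=f(\sigma)$. At each vertex $v$ of Min, let $\tau$ choose an edge attaining the minimum in $(T_\sigma z)(v)$. In a cycle game, $\sigma$ and $\tau$ form a solution, and $v$ is positive exactly when $z(v)\ge0$. In a stopping simple stochastic game, they are optimal and $z$ is the vector of values.*

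**Proof.** By the fixed-point equation and Lemma 4.3, edges leaving the players' vertices satisfy
$$z(u)\le\operatorname{clip}(w(u,u')+z(u'))\ \text{ in }G_\sigma,\qquad z(u)\ge\operatorname{clip}(w(u,u')+z(u'))\ \text{ in }G_\tau .$$

In a stochastic game, the expectation of $z$ along the play cannot decrease under $\sigma$ and cannot increase under $\tau$. Against a positional reply, play from $v$ reaches a sink almost surely. So $\sigma$ secures at least $z(v)$, and $\tau$ concedes at most $z(v)$.

In a cycle game, let $z(v)\ge0$. An edge of $G_\sigma$ with $z(u)>-M$ satisfies $z(u)\le w(u,u')+z(u')$, so $z$ drops by at most $W$ along it. By induction along simple paths, $z\ge-(n-1)W>-M$ at every vertex reachable from $v$ in $G_\sigma$. The unclipped inequality therefore holds on all reachable edges. Summing it around a reachable simple cycle shows that the weight of the cycle is nonnegative, hence positive. The case $z(v)<0$ is symmetric, with $G_\tau$ in place of $G_\sigma$. □

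### 4.3 Computing the Function

**Lemma 4.5.** *In a stopping simple stochastic game, $f(\sigma)$ is computed by one linear program. In a cycle game, it is an integer vector, computable with $O(n^2|E|)$ operations on integers of size $O(M)$.*

**Proof.** Write $T=T_\sigma$. In a stochastic game, $z\le Tz$ is a system of linear inequalities on $B$. By Theorem 2.4, $f(\sigma)$ is its greatest solution, so we maximize $\sum_v z(v)$.

In a cycle game, we maintain an integer vector $z\in B$ with $z\le Tz$, starting from $z\equiv-M$. In each round, let $Z=\{v:(Tz)(v)=-M\}$ and define
$$(Ay)(v)=\begin{cases}-M&\text{if }v\in Z,\\ \min\big(M,\ \min_{(v,u)\in G_\sigma}(w(v,u)+y(u))\big)&\text{otherwise.}\end{cases}$$
Then $A$ is monotone, $Ay\le Ty$ on $B$, and $Az=Tz\ge z$. The last inequality gives $z(v)\le w(v,u)+z(u)$ for edges leaving vertices outside $Z$. So no negative cycle of $G_\sigma$ avoids $Z$.

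Iterating $A$ from $(M,\dots,M)$ is therefore the Bellman–Ford algorithm without negative cycles, and it reaches a fixed point $z'$ of $A$ in $n$ steps. By monotonicity, all iterates lie above $z$. Also $z'=Az'\le Tz'$.

Replace $z$ by $z'$. The set $Z$ can only shrink, and if it stays the same then $Tz'=Az'=z'$. Hence at most $n+1$ rounds are needed. □

### 4.4 Complexity

**Theorem 4.6 (Games).** *Randomized strategy improvement solves each of the following problems, without error and for arbitrary outdegrees, with an expected $\mathrm{poly}(n)\,2^{O(\sqrt{n_0\log n_0})}$ strategy evaluations.*

1. *Find the winning sets and winning strategies of a parity game. With $k$ colors, the number of switches is also at most $2n^2(n/k+1)^k$.*
2. *Find the vertices of a mean payoff game whose value exceeds a given rational threshold.*
3. *Find the values and optimal strategies of a stopping simple stochastic game.*

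*In cases 1 and 2, an evaluation takes $O(n^2|E|)$ operations on integers of polynomial length. In case 3 it takes one linear program.*

**Proof.** By Lemmas 4.3–4.5, it suffices to maximize the RLG function $f$. Theorem 3.5 gives the bound when $m$ is polynomial in $n_0$, which is the case analyzed in [1]. For arbitrary $m$, run Algorithm 1 inside the sampling procedure of Proposition 5.1 below.

In a cycle game, every switch increases the integer $\sum_v f(\sigma)(v)$, which lies in $[-nM,nM]$. So there are at most $2n^2W$ switches. For a parity game, $W\le\prod_l(c_l+1)\le(n/k+1)^k$ by the inequality of arithmetic and geometric means. □

The exact values of a mean payoff game follow by bisection. If its weights are bounded by $W\ge1$, each value is a fraction in $[-W,W]$ with denominator at most $n$. Thus $O(\log(nW))$ thresholds per vertex suffice.

## 5 Two Refinements

### 5.1 Very Many Facets

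The following is Clarkson's reweighting method [3], applied in each coordinate.

**Proposition 5.1.** *An RLG function can be maximized by improving switches with an expected $O(d\log m)\big(m+2^{O(\sqrt{d\log d})}\big)$ evaluations.*

**Proof.** Give every facet weight 1, and start at any corner $x$. In each round, draw $2d$ facets from each $P_j$, independently and in proportion to weight. Let $Q$ consist of these facets and those of $x$, and set $x\leftarrow\mathrm{MSW}(Q,x)$. Call a facet $e$ of $P$ *improving* if $f(x[e])>f(x)$. If there is none, stop. Otherwise double the weights of all improving facets.

Since $Q$ has $O(d^2)$ facets, a round costs an expected $m+2^{O(\sqrt{d\log d})}$ evaluations. It remains to bound the number $R$ of rounds.

Fix a coordinate $j$, the state at the start of a round, and the draws in the other coordinates. For $e\in P_j$, let $g(e)$ be the greatest value on $Q$ with $Q_j$ replaced by $\{e\}$. The expected fraction of the weight of $P_j$ that is doubled equals the probability that one further draw is improving. An improving draw has a strictly larger $g$-value than each of the other $2d$ draws. By symmetry, this has probability at most $1/(2d+1)$. So the expected total weight after $t$ rounds is at most $m\exp(t/(2d))$, where weights stay fixed once the procedure stops.

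Now fix a global maximum $x^*$. If a round does not stop, then $f(x)<f(x^*)$. Definition 2.2, applied to the substructure spanned by $x$ and $x^*$, shows that some facet of $x^*$ is doubled. Hence, if $R>t$, some facet has weight at least $2^{t/d}$ after $t$ rounds. Markov's inequality gives
$$\Pr[R>t]\le m\,\big(\exp(1/2)/2\big)^{t/d}.$$
Since $\exp(1/2)<2$, we get $\mathbb E R=O(d\log m)$. The weights have at most $R+1$ bits, so the same tail bound makes the expected cost of maintaining and sampling them polynomial. □

### 5.2 A Bound in Terms of the Number of Corners

For a substructure $Q$, put $r_j=|Q_j|-1$, $h_j=H_{r_j}$, and $K=\sum_j r_jh_j$. The *harmonic rule* replaces line (2) of Algorithm 1 by choosing each spare facet in coordinate $j$ with probability $h_j/K$. Lemmas 3.1 and 3.3 do not depend on the distribution, so they still hold.

**Theorem 5.2.** *With the harmonic rule, Algorithm 1 maximizes an RLG function on $P$ with an expected number of switches below*
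$$\exp\Big(2\sqrt{\textstyle\sum_j H_{|P_j|-1}}\Big)\;\le\;\exp\big(2\sqrt{\log_2|P|}\big)\;\le\;\exp\big(2\sqrt{d\log_2(m/d)}\big).$$

**Proof.** We show by induction on $r(Q)$ that the expected number of leaves with label $J$ is at most
$$b=\frac1{q!}\prod_{j\in J}h_j,\qquad q=|J|.$$
This is clear if $J$ is empty or some $j\in J$ has $r_j=0$. Assume neither holds.

For each $j\in J$, the facet $e$ lies in coordinate $j$ with probability $r_jh_j/K$. In that case the bound for the first call drops from $b$ by $b/(r_jh_j)$. So the first call contributes at most $b-qb/K$.

By Lemma 3.3, the second call can contribute for only one facet, say in coordinate $j\in J$. That facet is chosen with probability $h_j/K$, and the contribution is then at most $qb/h_j$. The two calls together contribute at most $b$.

Let $S=\sum_jH_{|P_j|-1}$. At the root, the products $\prod_{j\in J}h_j$ over sets of size $q$ sum to at most $S^q/q!$, so (1) applies. Summing $1/i\le\log_2(1+1/i)$ gives $S\le\log_2|P|$. Finally, $|P|\le(m/d)^d$. □

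On a hypercube the harmonic rule is uniform, and we recover the bound $\exp(2\sqrt d)$ for Ludwig's algorithm [17, 9]. Bounds of the form $\exp(O(\sqrt{d\log(m/d)}))$ are known from [11] and [22]. Zwick proves his for the uniform rule, so Theorem 5.2 reaches that bound more briefly but does not imply his theorem. For hypercubes, a different algorithm achieves a better constant in the exponent [12].

## 6 Conclusions

The subexponential bound for RLG functions follows from one uniqueness statement, Lemma 3.3, and one short induction, Lemma 3.4. The application to games needs only that a monotone operator has a unique fixed point, which also reveals the solution of the game.

Our evaluation function replaces the parity and mean payoff measures of [1], and we prove nothing about those particular measures. We also leave aside the other topics of that report, such as the Kalai-style algorithm and the exponential bounds for local search.
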